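# A Few Random Averages Suffice: Federated Learning under Enrollment Bias with Aggregate Population Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model is trained on the clients that enrolled, but it is meant to serve a larger population. Morishita (2026) showed that this mismatch leaves an error floor proportional to $\epsilon^2G^2$, where $\epsilon$ measures enrollment bias and $G$ measures gradient heterogeneity. That paper also showed that calibration to aggregate population summaries removes the bias if the mean update is linear in the summarized covariates. We show that no such assumption is needed, and we determine how much $k$ summaries can achieve. A table of $k$ random population averages, published once and before the learning task is known, reduces the squared gradient error to $O(\epsilon^2G^2\log k/k)$. This holds for nonconvex models of any dimension, for any training procedure, and for any number of covariate cells. No algorithm improves on $\epsilon^2G^2/k$, even with adaptively chosen summaries, and an explicit adaptive calibration method attains that order. The main tool is a new result on Gaussian observations: for every prior, the observation can be coarsened so that the posterior covariance is within a logarithmic factor of the noise level in all directions at once.

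## 1 Introduction

Clients enter federated learning (FL) through two filters. Enrollment decides who can ever be reached, and participation decides who answers in a given round. Morishita (2026) formalized this process and proposed FedIPW, which corrects both filters by inverse-probability weighting. If enrollment is left uncorrected, the excess loss on a $\mu$-strongly convex objective has a floor of order $\epsilon^2G^2/\mu$.

FedIPW needs individual covariates for clients that never enrolled, which a server often cannot obtain. The same paper therefore considers calibrating the enrolled clients to known population averages. Its guarantee assumes *moment sufficiency*: the conditional mean update must be linear in the calibrated covariates. Since this is implausible for most models, aggregate calibration is presented there as a partial remedy.

We ask whether that limitation is inherent. If the server learns only $k$ averages of the target population, and nothing is assumed about how updates depend on covariates, how low can the floor be?

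The difficulty is circular. The covariate functions that need balancing are the gradients at the trained model, and the trained model depends on the weights. In a nonconvex problem these gradients can change arbitrarily when the weights change. In particular, they can line up with the errors in the weights.

We prove the following.

1. **One table, any model.** With $k$ random, task-independent summaries, the server can choose nonnegative client weights whose enrollment error is at most $200\,\epsilon^2G^2\log k/k$ (Theorem 4.1). The bound involves no dimension, smoothness constant or convexity parameter. This result is information-theoretic.

2. **Posterior covariance in operator norm.** Given $y=x+\sigma\xi$ with any bounded prior on $x$, one can discard information so that the posterior covariance has operator norm $O(\sigma^2\log r)$, where $r\ge2$ bounds $\operatorname{tr}\operatorname{Cov}(x)/\sigma^2$ (Theorem 4.2). The known decomposition theorem gives $\sigma^2\sqrt r$.

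3. **Explicit algorithms.** With adaptively chosen summaries, repeated calibration gives error $2\epsilon^2G^2/k$ for any model. For smooth strongly convex objectives, a gradient method attains excess loss $O(\epsilon^2G^2/(\mu k))$ from the fixed table (Section 5).

4. **Matching limits.** Every algorithm that uses $k$ summaries has worst-case error at least $\epsilon^2G^2/(54k)$. A constant fraction of the original floor survives if the table is deterministic, or if the weights ignore the model (Section 6).

## 2 Related Work

**Selection bias and calibration.** Most FL analyses concern round-level participation (e.g., Wang and Ji, 2022). Goetze et al. (2025) and Morishita (2026) also treat opt-out and enrollment. Calibration weighting goes back to Deville and Särndal (1992). Model calibration (Wu and Sitter, 2001), minimax balancing (Hirshberg et al., 2019) and universal adaptability (Kim et al., 2022) relax linearity in different ways, but they evaluate fitted functions or kernels on the target covariates. Sahoo et al. (2022) use no target information and minimize a worst-case risk.

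**Sketching and adaptivity.** A random linear sketch estimates a fixed inner product with variance $O(1/k)$ (Alon et al., 1999). This does not suffice here, because our inner products depend on the sketch through the trained model. Such feedback is the subject of adaptive data analysis (Dwork et al., 2015). Elder (2016) showed that posterior means remain vulnerable to it even when the prior is known, and Nissim et al. (2023) proved computational barriers in a related model. Our adaptive algorithm combines the progress argument of Hardt and Rothblum (2010) with Gaussian sketch-and-project steps (Gower and Richtárik, 2015).

**Localization and closest work.** Closest to Theorem 4.2 is the decomposition theorem of Eldan (2020), which El Alaoui and Montanari (2022) reproved using a Gaussian channel. It gives a posterior covariance $C$ with $E[C]\preceq\sigma^2I$ and $E[C^2]\preceq\sigma^2\operatorname{Cov}(x)$. In our problem these bounds yield the rate $k^{-1/2}$.

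Our proof uses three known ideas. Controlled stochastic localization can be read as adaptive measurement (see Klartag and Putterman, 2021, and, for another use, Bednorz et al., 2026). Lieb's theorem produces matrix supermartingales (Tropp, 2011). Subtracting the identity from a matrix exponential removes the dimension (Minsker, 2017). The new step is a potential that couples the posterior covariance to the precision already spent in each direction.

## 3 Problem Formulation and Enrollment Error

**Target and enrolled populations.** Pre-enrollment covariates $Z_i$ take values in $M$ cells. No upper bound below depends on $M$, so the cells may be arbitrarily fine. Let $P$ be the target distribution of $Z_i$, and let $Q_z\propto\pi_z^{\mathrm{enroll}}P_z$ be its distribution among enrolled clients. We assume $Q_z>0$.

We assume ignorable enrollment: the mean loss $f_z(\theta)$ in cell $z$ is the same for enrolled and non-enrolled clients. Each $f_z:\mathbb R^m\to\mathbb R$ is continuously differentiable. For a probability vector $q$, write
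$$F_q:=\sum_z q_zf_z,\qquad F:=F_P .$$
The server knows $Q$ and has access to the $f_z$. It does not know $P$.

All results hold for fixed $(P,Q,f)$. They therefore also apply to a realized finite population, with $f_z$ the average loss of the enrolled clients in cell $z$. In that reading, $F_P$ is the objective of FedIPW with enrollment rates estimated cell by cell from individual records.

**Size of the bias.** The server knows a closed convex set $\mathcal W$ of probability vectors that contains $P$ and $Q$ and satisfies
$$\sum_z\frac{(q_z-Q_z)^2}{Q_z}\le\epsilon^2\qquad\text{for all }q\in\mathcal W .$$
For $q=P$, the left side equals $E_P[\pi^{\mathrm{enroll}}]\,E_P[1/\pi^{\mathrm{enroll}}]-1$. If the enrollment probabilities lie within a factor $1\pm\epsilon_w$ of a constant, Kantorovich's inequality bounds this by $\epsilon_w^2/(1-\epsilon_w^2)$. Thus $\epsilon$ plays the role of the residual weighting error in Morishita (2026). Our upper bounds allow any $\epsilon>0$.

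**Training procedure.** For $q\in\mathcal W$, let $\theta(q)$ be the possibly random output of an FL procedure run with target weights $q$. One example is FedAvg with client weights proportional to $q_{Z_i}/(Q_{Z_i}\pi^{\mathrm{part}}_{i,r})$, which also corrects participation. The procedure is arbitrary, apart from measurability and the following condition.

**Assumption 3.1 (Gradient heterogeneity).** For some $G>0$, every $\theta$ that the procedure can output satisfies
$$\sum_zQ_z\|\nabla f_z(\theta)-\nabla F_Q(\theta)\|^2\le G^2 .$$

**Enrollment error.** If the server chooses weights $\hat q$ and trains $\hat\theta=\theta(\hat q)$, define
$$\mathrm{Err}:=E\|\nabla F(\hat\theta)-\nabla F_{\hat q}(\hat\theta)\|^2,\qquad \mathrm{Opt}:=\sup_{q\in\mathcal W}E\|\nabla F_q(\theta(q))\|^2 .$$
Here $\mathrm{Opt}$ is the ordinary optimization error, including participation noise and local drift. We have
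$$E\|\nabla F(\hat\theta)\|^2\le2\,\mathrm{Opt}+2\,\mathrm{Err}.$$
If $F$ is $\mu$-strongly convex with minimum $F^\star$, it follows that $E[F(\hat\theta)-F^\star]\le(\mathrm{Opt}+\mathrm{Err})/\mu$.

**Coordinates.** Put $u(q)_z:=(q_z-Q_z)/\sqrt{Q_z}$, $u:=u(P)$ and $U:=u(\mathcal W)$. The set $U$ is compact, convex and contained in the ball of radius $\epsilon$ about $0$. We identify $q$ with $u(q)$. Let $A(\theta)$ be the $m\times M$ matrix with columns $\sqrt{Q_z}\,(\nabla f_z(\theta)-\nabla F_Q(\theta))$. Then
$$\nabla F(\theta)-\nabla F_q(\theta)=A(\theta)\,(u-u(q)),\tag{1}$$
and Assumption 3.1 says that $\|A(\theta)\|_F\le G$. The uncorrected choice $\hat q=Q$ gives $\mathrm{Err}\le\epsilon^2G^2$, which is the known floor.

**Aggregate summaries.** A *summary* is a single number $E_P[b(Z)]$ for a real function $b$. Summaries are the server's only further source of information about $P$.

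## 4 Enrollment Correction from a Fixed Random Table

Draw independent $g_1,\dots,g_k\sim N(0,I_M)$, known to the server, and define
$$b_j(z):=g_{j,z}/\sqrt{Q_z}.$$
The *random table* lists $E_P[b_1],\dots,E_P[b_k]$. Each entry may carry independent Gaussian noise of known standard deviation $\tau\in[0,\epsilon]$. After subtracting $E_Q[b_j]$, the server holds
$$Y_j=\langle g_j,u\rangle+\tau g_{j,0},\qquad j=1,\dots,k,\tag{2}$$
where the $g_{j,0}\sim N(0,1)$ are unobserved. The table does not depend on the losses or on the training procedure.

**Theorem 4.1 (One table, any model).** *Let $k\ge2$. Fix $Q$, $\mathcal W$, the losses and a training procedure satisfying Assumption 3.1. There is a randomized rule mapping the random table to weights $\hat q\in\mathcal W$ such that, for every $P\in\mathcal W$,*
$$\mathrm{Err}\le200\,\frac{\epsilon^2G^2\log k}{k}.$$

The expectation is over the table, the rule and the training. Neither the enrollment probabilities nor the mean updates need any structure as functions of $z$. The table is generally far too short to recover $P$, and $k$ may be much smaller than the model dimension.

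To see what the proof requires, put a prior on $u$. Suppose the server retains information $S$ and uses the weights $\hat u=E[u\mid S]$. By (1), its error is at most
$$G^2\,E\|\operatorname{Cov}(u\mid S)\|,$$
where $\|\cdot\|$ is the operator norm. The norm appears inside the expectation because $A(\hat\theta)$ depends on $S$ and may select the worst direction. The table behaves like a Gaussian observation of $u$ with noise variance of order $\epsilon^2/k$. The next theorem shows how to choose $S$.

**Theorem 4.2 (Posterior covariance in operator norm).** *Let $x$ be a bounded random vector in $\mathbb R^M$, and let $\omega$ be a real random variable jointly distributed with it. Let $y=x+\sigma\xi$, where $\sigma>0$ and $\xi\sim N(0,I_M)$ is independent of $(x,\omega)$. Suppose $\operatorname{tr}\operatorname{Cov}(x)\le r\sigma^2$ with $r>0$, and let $\delta\in(0,1)$. There is a random variable $S$, which includes $\omega$ and is generated from $(\omega,y)$ and independent randomness, such that with probability at least $1-\delta$,*
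$$\operatorname{Cov}(x\mid S)\preceq\sigma^2\bigl(1+4\log(1+r/\delta)\bigr)\,I .$$

The construction repeatedly takes a noisy measurement of $x$ along the direction of largest posterior variance. The whole sequence can be simulated from $y$ as long as the precision spent in each direction stays below $\sigma^{-2}$. A matrix supermartingale shows that this budget is rarely exhausted.

Appendix A proves Theorem 4.2. Appendix B reduces the table to a Gaussian observation and removes the prior by a minimax argument, which proves Theorem 4.1.

## 5 Explicit Calibration Algorithms

The rule in Theorem 4.1 uses full knowledge of the training map, and we do not claim that it can be computed efficiently. This section gives explicit procedures. Their proofs are in Appendix C.

**Adaptive recalibration.** Suppose the server may request exact summaries one at a time. Start from $q_0=Q$. For $t=0,\dots,k-1$:

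1. Train $\theta_t=\theta(q_t)$ and draw $\gamma_t\sim N(0,I_m)$.
2. Request the population average of $b_t(z):=\langle\gamma_t,\nabla f_z(\theta_t)\rangle$.
3. Let $q_{t+1}$ minimize $\sum_z(q_z-q_{t,z})^2/Q_z$ over $q\in\mathcal W$, subject to $E_q[b_t]=E_P[b_t]$.

Return $\hat q=q_t$ for a uniformly random $t\in\{0,\dots,k-1\}$. Step 3 is ordinary quadratic calibration with one moment constraint.

**Theorem 5.1 (Adaptive summaries).** *Under Assumption 3.1, adaptive recalibration satisfies $\mathrm{Err}\le2\epsilon^2G^2/k$ for every $P\in\mathcal W$.*

**Gradient methods on the fixed table.** Each product $Y_jg_j$ is an unbiased estimate of $u$. Spending one entry per step gives the following.

**Proposition 5.2 (Explicit use of the random table).**

*(a) Under Assumption 3.1, a projected gradient method on the weights, which makes $k$ training calls, has $\mathrm{Err}\le4\epsilon^2G^2/\sqrt k$.*

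*(b) Suppose $F$ is $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Suppose the bound in Assumption 3.1 holds for all $\theta$. Starting from a stationary point of $F_Q$, a gradient method with $k$ steps and signed client weights returns $\bar\theta$ with*
$$E[F(\bar\theta)-F^\star]\le\frac{\epsilon^2G^2}{\mu}\Bigl(\frac{12}{k}+\frac{16\kappa^2}{k^2}\Bigr).$$

## 6 Limits of Aggregate Information

The sharpness result of Morishita (2026) concerns minimizers of a misspecified weighted objective. The next theorem applies to every algorithm.

**Theorem 6.1 (Minimax lower bound).** *Let $k\ge1$, $0<\epsilon\le1/2$ and $G,\mu>0$. There are $Q$ and $\mathcal W$ on $4k$ cells, and quadratic losses with Hessian $\mu I$ that satisfy Assumption 3.1 at every $\theta$, with the following property. For every randomized algorithm that requests $k$ exact summaries adaptively and returns $\hat\theta$, some $P\in\mathcal W$ satisfies*
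$$E\|\nabla F(\hat\theta)\|^2\ge\frac{\epsilon^2G^2}{54k},\qquad E[F(\hat\theta)-F^\star]\ge\frac{\epsilon^2G^2}{108\,\mu k}.$$
*Every $P\in\mathcal W$ obeys the uniform bound $|P_z/Q_z-1|\le\epsilon$.*

Hence Theorem 5.1 is optimal up to a constant, and so is Proposition 5.2(b) once $k\ge\kappa^2$. Theorem 4.1 is optimal up to the factor $\log k$.

Theorem 4.1 uses a random table and model-dependent weights. Both features are necessary.

**Proposition 6.2 (Two restrictions that keep the floor).** *Take $Q$ and $\mathcal W$ from Theorem 6.1.*

*(a) For any $k$ fixed summary functions, there are one-dimensional quadratic losses satisfying Assumption 3.1 for which every algorithm has $E\|\nabla F(\hat\theta)\|^2\ge\epsilon^2G^2/4$ at some $P\in\mathcal W$.*

*(b) Consider any randomized procedure that chooses $k$ summaries and then a probability vector $\hat q$, without access to the losses. There are $P\in\mathcal W$ and infinitely differentiable losses such that exact minimization of $F_{\hat q}$ satisfies Assumption 3.1 and gives $\mathrm{Err}\ge\epsilon^2G^2/1512$.*

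Part (b) covers quadratic calibration, raking and entropy balancing on covariate functions chosen without reference to the model. Appendix D proves both results.

## 7 Discussion

Aggregate information can remove ignorable enrollment bias of any functional form. The floor falls like $1/k$ in the number of summaries, however complicated the covariates and the model are. A table prepared in advance is, up to a logarithm, as useful in the worst case as summaries tailored to the task. What changes relative to classical calibration is that the summaries are randomized and the weights are chosen separately for each model.

Several limitations remain. We do not know whether the logarithm in Theorem 4.1 is necessary. The explicit rule we give for nonconvex models and a fixed table has the slower rate $k^{-1/2}$. The guarantee holds for each model chosen independently of the table, and Proposition 6.2(a) shows that it can fail for a model designed against the table. Finally, our results do not address non-ignorable enrollment or the sampling error of a finite enrolled pool, both of which also affect FedIPW with individual records.

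## Appendix A. Posterior Covariance in Operator Norm

We prove Theorem 4.2 using two facts. For a fixed symmetric matrix $H$, the map
$$X\mapsto\operatorname{tr}\exp(H+\log X)$$
is concave on positive definite matrices (Lieb, 1973, Theorem 6). It is also increasing, because $\log$ is operator monotone and $\operatorname{tr}\exp$ is monotone.

Set
$$\beta:=4\log(1+r/\delta),\qquad\lambda:=(\beta+1)\sigma^2,\qquad J:=\lceil\beta M\rceil .$$

**Step 1: An adaptive experiment.** We first define $S$ using direct measurements of $x$. Let
$$\mathcal F_t:=\sigma(\omega,a_1,\dots,a_t),\qquad C_t:=\operatorname{Cov}(x\mid\mathcal F_t),\qquad B_0:=0 .$$
Call time $t$ *active* if $\|C_t\|>\lambda$ and $\|B_t\|<\beta$. At an active time, let $v_t$ be a measurably chosen unit top eigenvector of $C_t$. Otherwise let $v_t=0$. For $t=0,\dots,J-1$, put
$$a_{t+1}:=\langle v_t,x\rangle+\sqrt\lambda\,\zeta_{t+1},\qquad B_{t+1}:=B_t+v_tv_t^\top,$$
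with fresh independent $\zeta_{t+1}\sim N(0,1)$. Define $S:=(\omega,a_1,\dots,a_J)$.

At an inactive time the next observation is pure noise, so $C_t$ and $B_t$ never change again. If all times before $J$ are active, then $\operatorname{tr}B_J=J\ge\beta M$, so $\|B_J\|\ge\beta$. In either case time $J$ is inactive. Also, $B_t$ grows only while $\|B_t\|<\beta$. Therefore
$$\|B_J\|\le\beta+1,\qquad\{\|C_J\|>\lambda\}\subseteq\{\|B_J\|\ge\beta\}.\tag{3}$$

**Step 2: A supermartingale.** Let $X_t:=I+C_t/\lambda$ and
$$\Psi_t:=\operatorname{tr}\exp\bigl(\tfrac14B_t+\log X_t\bigr)-M .$$
Consider an active time, and write $v=v_t$ and $\ell=\|C_t\|>\lambda$. The conditional mean has smaller error covariance than the best affine predictor of $x$ from $a_{t+1}$. Hence
$$E[C_{t+1}\mid\mathcal F_t]\preceq C_t-\frac{C_tvv^\top C_t}{v^\top C_tv+\lambda}=C_t-\frac{\ell^2}{\ell+\lambda}vv^\top\preceq C_t-\frac\ell2vv^\top .$$
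The last matrix differs from $C_t$ only in its eigenvalue along $v$, which is halved. Since $\ell>\lambda$,
$$1+\frac{\ell}{2\lambda}\le\frac34\Bigl(1+\frac\ell\lambda\Bigr)\le e^{-1/4}\Bigl(1+\frac\ell\lambda\Bigr).$$
It follows that
$$\log E[X_{t+1}\mid\mathcal F_t]\preceq\log X_t-\tfrac14vv^\top .$$
The matrix $B_{t+1}$ is $\mathcal F_t$-measurable. Jensen's inequality and the two facts above give
$$E[\Psi_{t+1}\mid\mathcal F_t]\le\operatorname{tr}\exp\bigl(\tfrac14B_t+\tfrac14vv^\top+\log X_t-\tfrac14vv^\top\bigr)-M=\Psi_t .$$
At inactive times $\Psi_{t+1}=\Psi_t$. Thus
$$E\Psi_J\le E\Psi_0=E\operatorname{tr}C_0/\lambda\le\operatorname{tr}\operatorname{Cov}(x)/\lambda\le r .$$
Because $\log X_J\succeq0$ and $B_J\succeq0$,
$$\Psi_J\ge\operatorname{tr}e^{B_J/4}-M\ge e^{\|B_J\|/4}-1\ge0 .$$
Markov's inequality and (3) now give
$$\Pr(\|C_J\|>\lambda)\le\frac{r}{e^{\beta/4}-1}=\delta .$$
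This is the required covariance bound.

**Step 3: Simulation from $(\omega,y)$.** By (3), the matrix $D:=\sigma^{-2}I-B_J/\lambda$ is positive semidefinite. Append one more observation $a_*:=D^{1/2}x+\zeta_*$, with fresh $\zeta_*\sim N(0,I)$, and define
$$T:=\frac1\lambda\sum_{t<J}a_{t+1}v_t+D^{1/2}a_* .$$

Let $\mathbb P$ be the law of $(x,\omega,a_1,\dots,a_J,a_*)$. Define a reference law $\mathbb P_0$ under which $(x,\omega)$ has the same distribution, while the $a_t\sim N(0,\lambda)$ and $a_*\sim N(0,I)$ are independent of it and of each other. Under both laws, $v_t$, $D$ and $T$ are the same Borel functions of $\omega$ and the observations. Multiplying the successive Gaussian likelihood ratios gives
$$\frac{d\mathbb P}{d\mathbb P_0}=\exp\Bigl(\langle x,T\rangle-\tfrac12x^\top(B_J/\lambda+D)x\Bigr)=\exp\Bigl(\langle x,T\rangle-\frac{\|x\|^2}{2\sigma^2}\Bigr).\tag{4}$$

If $x$ is replaced in (4) by any fixed $h\in\mathbb R^M$, the expression is still a product of conditional likelihood ratios. It therefore has $\mathbb P_0$-expectation one given $(x,\omega)$, that is,
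$$E_0[e^{\langle h,T\rangle}\mid x,\omega]=e^{\|h\|^2/(2\sigma^2)}.$$
So under $\mathbb P_0$ we have $T\sim N(0,\sigma^{-2}I)$, independently of $(x,\omega)$. By (4), under $\mathbb P$ the conditional law of $\sigma^2T$ given $(x,\omega)$ is $N(x,\sigma^2I)$. Thus $(x,\omega,\sigma^2T)$ has the law of $(x,\omega,y)$.

The density (4) depends only on $(x,T)$. Hence the conditional law of $S$ given $(x,\omega,T)$ is the same under $\mathbb P$ and $\mathbb P_0$. Under $\mathbb P_0$ it does not depend on $x$. Drawing $S$ from this conditional law at $T=y/\sigma^2$ uses only $(\omega,y)$ and reproduces the joint law of $(x,S)$ from Step 1. ∎

## Appendix B. Proof for the Fixed Random Table

We prove Theorem 4.1. For $2\le k<100$, the choice $\hat q=Q$ already satisfies the bound. Assume $k\ge100$, and let $n:=\lfloor k/2\rfloor$, so that $n-1\ge0.485k$. By adding its own noise to (2), the server may assume $\tau=\epsilon$. Put
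$$s:=\sqrt{\|u\|^2+\epsilon^2}\in[\epsilon,\sqrt2\epsilon],\qquad x:=u/s,\qquad\sigma^2:=\frac1{n-1}.$$
Then $\|x\|^2\le1/2$.

For $\hat u\in U$, let $V(\hat u):=E[A(\hat\theta)^\top A(\hat\theta)]$, where the expectation is over training with weights $\hat u$. This matrix is positive semidefinite and has trace at most $G^2$. By (1), the error of a rule is its expected loss
$$\mathcal L(u,\hat u):=(u-\hat u)^\top V(\hat u)(u-\hat u).$$

**Step 1: Reduction to a Gaussian observation.** From the first $n$ entries, compute
$$y:=\sigma\,\frac{\sum_{j\le n}Y_jg_j}{(\sum_{j\le n}Y_j^2)^{1/2}}.$$
From the next $n$ entries, compute $(n^{-1}\sum_{j=n+1}^{2n}Y_j^2)^{1/2}$, and let $\omega$ be its projection onto $[\epsilon,\sqrt2\epsilon]$. For fixed $u$, the variables $y$ and $\omega$ are independent. Since $Y_j\sim N(0,s^2)$ and $|\sqrt a-1|\le|a-1|$,
$$E(\omega-s)^2\le s^2E(\chi_n^2/n-1)^2\le4\epsilon^2/n.\tag{5}$$

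We claim that the law of $y$ is at most $3\cdot N(x,\sigma^2I)$ as a measure. Let $\tilde g_j=(g_j,g_{j,0})$ and $e=(u,\epsilon)/s$. Then $e$ is a unit vector and $Y_j=s\langle\tilde g_j,e\rangle$. The components of the $\tilde g_j$ orthogonal to $e$ are independent of the $Y_j$. Therefore
$$\frac{\sum_{j\le n}Y_j\tilde g_j}{(\sum_{j\le n}Y_j^2)^{1/2}}=\chi_ne+\xi^\perp,\tag{6}$$
where $\chi_n$ has the chi distribution and $\xi^\perp$ is an independent standard Gaussian vector in $e^\perp$.

The density $p$ of $\chi_n$ has mode $t_0=\sqrt{n-1}$, and $(\log p)''(t)=-1-(n-1)/t^2$ for $t>0$. This second derivative is at most $-1$, so
$$p(t)\le p(t_0)e^{-(t-t_0)^2/2}.$$
It is at least $-2$ for $t\ge t_0$, so $1\ge p(t_0)\int_0^\infty e^{-t^2}dt$, which gives $p(t_0)\le2/\sqrt\pi$. Hence $p$ is at most $2\sqrt2<3$ times the density of $N(t_0,1)$. The law of (6) is therefore at most $3\cdot N(t_0e,I)$. Dropping the last coordinate and multiplying by $\sigma=1/t_0$ proves the claim.

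Define the *ideal experiment* by keeping $\omega$ and replacing $y$ with $x+\sigma\xi$. The loss is nonnegative, so at every $u$ the true risk of a rule is at most three times its ideal risk. It remains to find a rule whose ideal risk is everywhere below
$$\rho:=66\,\epsilon^2G^2\log k/k .$$

**Step 2: Every prior has Bayes risk below $\rho$.** Put an arbitrary prior on $u\in U$. Apply Theorem 4.2 with $r=n-1$ and $\delta=\sigma^2$. On the exceptional event, $\|\operatorname{Cov}(x\mid S)\|\le1$. Since $1+(n-1)^2\le n^2$,
$$E\|\operatorname{Cov}(x\mid S)\|\le\sigma^2(2+8\log n).$$

Write $u=\omega x+(s-\omega)x$. The variable $\omega$ is part of $S$ and satisfies $\omega^2\le2\epsilon^2$. Bounding the variance of a sum by twice the sum of the variances, in each direction, gives
$$\|\operatorname{Cov}(u\mid S)\|\le4\epsilon^2\|\operatorname{Cov}(x\mid S)\|+E[(s-\omega)^2\mid S].$$
Using (5), $n\le k/2$ and $12<32\log2$,
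$$E\|\operatorname{Cov}(u\mid S)\|\le\frac{\epsilon^2(12+32\log n)}{n-1}\le\frac{32\epsilon^2\log k}{0.485k}<\frac{66\epsilon^2\log k}{k}.$$

Choose $\hat u:=E[u\mid S]$, which lies in $U$ by convexity. The matrix $V(\hat u)$ is determined by $S$, so
$$E\,\mathcal L(u,\hat u)=E\operatorname{tr}\bigl(V(\hat u)\operatorname{Cov}(u\mid S)\bigr)\le G^2E\|\operatorname{Cov}(u\mid S)\|<\rho .$$

**Step 3: Removing the prior.** In the ideal experiment, the law of $(\omega,y)$ is continuous in $u$ in total variation. The loss is bounded, and it is Lipschitz in $u$ uniformly in $\hat u$. Hence every randomized rule has a continuous risk function on $U$. These risk functions form a convex set $\mathcal R\subset C(U)$, because rules can be mixed.

Suppose $\mathcal R$ is disjoint from the open convex set $\mathcal O:=\{h\in C(U):\max h<\rho\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero finite signed measure $\nu$ with
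$$\int h\,d\nu\le\int R\,d\nu\qquad\text{for all }h\in\mathcal O,\ R\in\mathcal R .$$
The set $\mathcal O$ is closed under subtracting nonnegative functions, so $\nu$ is positive. Normalize it to a probability measure. Letting constant functions $h$ increase to $\rho$ shows that every rule has Bayes risk at least $\rho$ under $\nu$. This contradicts Step 2.

Some rule therefore has ideal risk below $\rho$ at every $u\in U$. Its true risk is at most $3\rho\le200\,\epsilon^2G^2\log k/k$. ∎

## Appendix C. Proofs for the Explicit Algorithms

### C.1 Adaptive recalibration

We prove Theorem 5.1. Write $u_t=u(q_t)$, $A_t=A(\theta_t)$ and $d_t=A_t(u-u_t)$. Step 3 of the algorithm projects $u_t$ onto the closed convex set
$$\{u'\in U:\langle A_t^\top\gamma_t,\,u'-u\rangle=0\},$$
which contains $u$. Hence
$$\|u_{t+1}-u\|^2\le\|u_t-u\|^2-\|u_{t+1}-u_t\|^2 .$$
Summing over $t$ gives $\sum_t\|u_{t+1}-u_t\|^2\le\|u\|^2\le\epsilon^2$.

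The constraint also gives
$$|\langle\gamma_t,d_t\rangle|=|\langle A_t^\top\gamma_t,u_{t+1}-u_t\rangle|\le\|A_t^\top\gamma_t\|\,\|u_{t+1}-u_t\| .$$
Take the expectation over $\gamma_t$ and apply Cauchy–Schwarz. Since $E\|A_t^\top\gamma_t\|^2=\|A_t\|_F^2\le G^2$,
$$\tfrac2\pi\|d_t\|^2\le G^2\,E_{\gamma_t}\|u_{t+1}-u_t\|^2 .$$
Thus $\mathrm{Err}=k^{-1}\sum_tE\|d_t\|^2\le\frac\pi2\epsilon^2G^2/k\le2\epsilon^2G^2/k$. ∎

### C.2 Gradient methods on the fixed table

We prove Proposition 5.2. Let $\tilde u_t:=Y_{t+1}g_{t+1}$ for $t=0,\dots,k-1$. These vectors are independent, and the Gaussian fourth-moment formula gives
$$E\tilde u_t=u,\qquad\operatorname{Cov}(\tilde u_t)=(\|u\|^2+\tau^2)I+uu^\top\preceq3\epsilon^2I.\tag{7}$$

**Part (a).** Let $\eta=k^{-1/2}$ and $u_0=0$. At step $t$, train $\theta_t$ with weights $u_t$, put $H_t:=A(\theta_t)^\top A(\theta_t)/G^2$, and set
$$u_{t+1}:=\operatorname{Proj}_U\bigl(u_t+\eta H_t(\tilde u_t-u_t)\bigr).$$
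We have $H_t\succeq0$ and $\operatorname{tr}H_t\le1$. Hence $(I-\eta H_t)^2\preceq I-\eta H_t$ and $\operatorname{tr}H_t^2\le1$. Projection is nonexpansive, and $\tilde u_t$ is independent of $(u_t,H_t)$. With $d_t=A(\theta_t)(u-u_t)$, equation (7) gives
$$E\|u_{t+1}-u\|^2\le E\|u_t-u\|^2-\frac\eta{G^2}E\|d_t\|^2+3\eta^2\epsilon^2 .$$
Sum over $t$ and return $u_t$ for a uniformly random $t<k$. Then
$$\mathrm{Err}\le\epsilon^2G^2\Bigl(\frac1{\eta k}+3\eta\Bigr)=\frac{4\epsilon^2G^2}{\sqrt k}.$$

**Part (b).** We use the weighted averaging of Lacoste-Julien et al. (2012). Put $w_t:=t+4\kappa$ and $\eta_t:=2/(\mu w_t)\le1/(2L)$, and iterate
$$\theta_{t+1}:=\theta_t-\eta_t\bigl(\nabla F_Q(\theta_t)+A(\theta_t)\tilde u_t\bigr).$$
By (1) and (7), the direction is conditionally unbiased for $\nabla F(\theta_t)$, with variance at most $3\epsilon^2G^2$.

Let $\theta^\star$ minimize $F$, and write $D_t=E\|\theta_t-\theta^\star\|^2$ and $h_t=E[F(\theta_t)-F^\star]$. Strong convexity and the inequality $\|\nabla F\|^2\le2L(F-F^\star)$ give
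$$D_{t+1}\le(1-\mu\eta_t)D_t-\eta_th_t+3\eta_t^2\epsilon^2G^2 .$$
Multiplying by $(w_t-1)/\eta_t$ yields
$$(w_t-1)h_t\le\frac\mu2\bigl[(w_t-1)(w_t-2)D_t-w_t(w_t-1)D_{t+1}\bigr]+\frac{6\epsilon^2G^2}\mu .$$
The bracket telescopes. Since $\nabla F_Q(\theta_0)=0$, equation (1) gives $\|\nabla F(\theta_0)\|\le\epsilon G$, so $D_0\le\epsilon^2G^2/\mu^2$. Therefore
$$\sum_{t<k}(w_t-1)h_t\le\frac{\epsilon^2G^2}{\mu}(8\kappa^2+6k).$$
Let $\bar\theta$ be the average of $\theta_0,\dots,\theta_{k-1}$ with weights proportional to $w_t-1$. These weights sum to at least $k^2/2$, and convexity completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 A hard family of populations

Let $d=2k$. The cells are $(l,\pm)$ for $l=1,\dots,d$, and $Q$ is uniform. Define
$$P^a_{l,\pm}:=\frac{1\pm\epsilon a_l}{2d},\qquad\mathcal W:=\{P^a:a\in[-1,1]^d\}.$$
Then $u(P^a)$ is linear in $a$, and $\|u(P^a)\|^2=\epsilon^2\|a\|^2/d\le\epsilon^2$. The enrollment probabilities $(1-\epsilon)/(1\pm\epsilon a_l)$ give the same enrolled distribution $Q$ and the same overall enrollment rate for every $a$. Each summary is an affine function of $a$.

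The next lemma transfers the Gaussian argument of information-based complexity (see Heinrich, 1992) to the cube.

**Lemma D.1.** *Let $a$ be uniform on $[-1,1]^d$. Every randomized estimator based on $k=d/2$ adaptive exact linear measurements satisfies $E\|a-\hat a\|^2>d/27$.*

*Proof.* Fix the internal randomness and rescale to $x=\sqrt3\,a$, whose law we call $\nu$. Extend the procedure measurably to inputs outside the cube. By Gram–Schmidt, we may assume that it makes exactly $k$ orthonormal measurements.

Suppose first that $x$ has the standard Gaussian law $\gamma$. By induction on the measurements, the component of $x$ orthogonal to the measured directions is standard Gaussian given the transcript. For $N\sim N(0,1)$ and any real $c$,
$$Ee^{-\frac32(N-c)^2}=\tfrac12e^{-3c^2/8}\le\tfrac12 .$$
Applying this to the $d/2$ unmeasured coordinates gives $E_\gamma e^{-\frac32\|x-\hat x\|^2}\le2^{-d/2}$.

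A direct computation gives $\mathrm{KL}(\nu\|\gamma)=\frac d2\log(\pi e/6)$. The entropy inequality $E_\nu\phi\le\mathrm{KL}(\nu\|\gamma)+\log E_\gamma e^\phi$, with $\phi=-\frac32\|x-\hat x\|^2$, now yields
$$\tfrac32E_\nu\|x-\hat x\|^2\ge\frac d2\log\frac{12}{\pi e}\ge0.17\,d .$$
Averaging over the internal randomness and undoing the scaling gives $E\|a-\hat a\|^2\ge0.34\,d/9>d/27$. ∎

### D.2 Proof of Theorem 6.1

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and take
$$f_{l,\pm}(\theta):=\frac\mu2\Bigl\|\theta\mp\frac G\mu e_l\Bigr\|^2 .$$
The heterogeneity equals $G^2$ at every $\theta$. Under $P^a$, we have $\nabla F(\theta)=\mu\theta-(\epsilon G/d)\,a$. Put $\hat a:=\mu d\,\hat\theta/(\epsilon G)$. For uniform $a$, Lemma D.1 gives
$$E\|\nabla F(\hat\theta)\|^2=\frac{\epsilon^2G^2}{d^2}E\|\hat a-a\|^2>\frac{\epsilon^2G^2}{54k}.$$
Some fixed $a$ therefore satisfies the same bound. The second claim follows from $F-F^\star=\|\nabla F\|^2/(2\mu)$. ∎

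### D.3 Proof of Proposition 6.2

**Part (a).** The vectors $a$ for which $P^a$ and $Q$ have the same $k$ summaries form the intersection of the cube with a subspace of codimension at most $k$. Choose an extreme point $a$ of this intersection. At least $d-k=d/2$ of its coordinates equal $\pm1$, so $\|a\|^2\ge d/2$.

For $\theta\in\mathbb R$, let $f_{l,\pm}(\theta):=\frac12(\theta\mp Ga_l)^2$. The heterogeneity is $G^2\|a\|^2/d\le G^2$. The populations $P^a$ and $P^{-a}$ have identical summaries. Their target gradients are $\theta-c$ and $\theta+c$, where $c=\epsilon G\|a\|^2/d\ge\epsilon G/2$. The average of the two squared gradients is at least $c^2$ at every $\theta$, which proves the claim.

**Part (b).** Write $\hat u=u(\hat q)$. Projecting $\hat u$ onto the span of the vectors $u(P^a)$ can only reduce its error. Lemma D.1 therefore gives a fixed $a$ such that, with $u=u(P^a)$,
$$E\,\Delta\ge\epsilon^2/27,\qquad\text{where }\Delta:=\|u-\hat u\|^2 .$$
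The law of $\hat u$ does not depend on the losses, so we may now choose them.

Let $h_z$ be the value of $u(\cdot)$ at the point mass on cell $z$. Then
$$\sum_zq_zh_z=u(q),\qquad\sum_zQ_zh_z=0,\qquad\sum_zQ_zh_zh_z^\top\preceq I .$$
Put $c:=G/\sqrt2$, $\alpha:=G/\sqrt{2M}$ and $e(\vartheta):=(u-\vartheta)/\sqrt{\epsilon^2+\|u-\vartheta\|^2}$. For $\theta=(\vartheta,t)\in\mathbb R^M\times\mathbb R$, define
$$f_z(\vartheta,t):=\frac\alpha2\|\vartheta-h_z\|^2+ct\,\langle e(\vartheta),h_z-\vartheta\rangle+\frac{c^2}\alpha t^2 .$$
Up to an additive constant, $F_q$ is the same expression with $h_z$ replaced by $u(q)$. Since $\|e(\vartheta)\|\le1$, its middle term is bounded in absolute value by
$$\frac\alpha3\|\vartheta-u(q)\|^2+\frac{3c^2}{4\alpha}t^2 .$$
So $(u(q),0)$ is the unique global minimizer of $F_q$. At every point with $t=0$, the heterogeneity is at most $\alpha^2M+c^2=G^2$, which verifies Assumption 3.1.

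At the trained model $\hat\theta=(\hat u,0)$, we have $\nabla F_{\hat q}(\hat\theta)=0$ and $\partial_tF(\hat\theta)=c\Delta/\sqrt{\epsilon^2+\Delta}$. The function $\Delta\mapsto\Delta^2/(\epsilon^2+\Delta)$ is convex and increasing. Jensen's inequality gives
$$\mathrm{Err}\ge\frac{G^2}2\cdot\frac{(\epsilon^2/27)^2}{\epsilon^2+\epsilon^2/27}=\frac{\epsilon^2G^2}{1512}.\qquad∎$$
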